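# Direction Suffices Until the Last Mile: Goal-Directed Exploration in High-Dimensional Random Mazes

Claude

*Autonomous unpublished manuscript*

## Abstract

Directed curricula aim to reach a sparse-reward target at a cost governed by its distance, not by the volume of the goal space. We study when this is possible without value feedback. The environment is a random maze on $\mathbb Z^m$ or $\{0,1\}^m$ whose passages are open independently, with $c$ open passages per state on average. The agent knows the lattice and the target, but not the walls.

For fixed $c>1$ and large $m$, we give a curriculum that reaches any target set satisfying a spectral condition. If the set lies within distance $D\le e^{\sqrt m}$, the curriculum takes $D\cdot\mathrm{poly}(m)$ episodes and succeeds with essentially the probability that the start is not walled in. For goals specified up to a Hamming tolerance on the cube, the condition is sharp: below it, every agent that selects among achieved goals needs exponentially many episodes from a distant start.

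For exact targets, even resets to arbitrary states do not remove this barrier. On the cube with passage probability $m^{-\alpha}$, $1/2<\alpha<1$, joining opposite corners takes $\exp(\Theta(m^{2\alpha-1}\log m))$ episodes with or without resets. This settles the oracle routing question of Angel, Benjamini, Ofek and Wieder (2005).

## 1 Introduction

An agent facing a single sparse-reward task must decide where to practice before it sees any reward. DISCOVER [1] selects achieved goals that appear to lie toward the target. It solves random mazes in dimensions where undirected exploration fails, and its authors explain this by a corridor: a directed agent stays close to one route and ignores the remaining volume.

Their guarantee assumes noisy feedback on the optimal value from each selected goal to the target. That feedback already accounts for walls the agent has not seen. It therefore leaves open whether direction itself removes the dependence on volume. The same paper proposes *generating* goals, instead of selecting achieved ones, as a possible next step.

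We study both questions in the simplest high-dimensional random maze. The only source of direction is the position of the target in the lattice. It turns out that a corridor can be followed cheaply if its cross-section is wide enough for the maze to percolate inside it. The expensive part is the last mile, when the target is narrower than such a corridor.

Our contributions are:

1. We give a curriculum that, for fixed mean degree, reaches any target with a large enough spectral radius. Its cost is polynomial in the dimension and linear in the distance, up to distance $e^{\sqrt m}$ (Theorem 4.1).
2. We locate the exact threshold between polynomial and exponential cost for goal selection. This covers Hamming-tolerance goals on the cube and goals that fix a subset of coordinates on the grid (Theorem 5.1).
3. We prove a lower bound for agents with arbitrary resets (Theorem 5.2). For distant exact targets we match its exponent up to a constant factor, for mean degrees between a large constant and $\sqrt{m/\log m}$ (Theorem 5.3).

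## 2 Related Work

**Curricula for sparse rewards.** AdaGoal [7] learns all nearby goals in tabular and linear mixture environments. Vastola and Rajan [10] analyze curricula that raise the probability of hitting a target. Reverse curricula [8] and bidirectional curricula [9] use a simulator to start from states that have not been reached. Theorem 5.2 covers every such use of resets in our mazes.

**Search with predictions.** A separate literature supplies each state with an estimate of its true distance to the target, either corrupted [11] or noisy [12]. Our agents receive no such estimate.

**Routing in faulty networks.** The closest work is by Angel, Benjamini, Ofek and Wieder [2]; see also [3]. On a supercritical grid of fixed dimension, they route at cost linear in the distance. On the cube with $p=m^{-\alpha}$, they show that local routing is polynomial for $\alpha<1/2$. For $\alpha>1/2$, they show that it needs $2^{\Omega(m^b)}$ probes for every $b<\alpha-1/2$. They ask for an exponential lower bound on *oracle* routers, which may probe any edge. We show that in both models the exponent has order $m^{2\alpha-1}\log m$ for $1/2<\alpha<1$, and order $m$ when the mean degree is a constant above one.

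**Techniques.** Thresholds for searching random trees are studied in [13–15], and our lower bound for selection uses the exponential tilting familiar from that setting. Spectral radii determine percolation thresholds of dense graphs [16], and the spectral radius of a Hamming ball is known [17]. We also use sprinkling [4], dyadic level sets of an eigenvector [18], and second moments of oriented paths [19]. To our knowledge, the curriculum of translated targets and the decomposition of a path by discovery time are new.

## 3 Problem Setting

The state space is either the **grid** $\mathbb Z^m$, with degree $\Delta=2m$, or the **cube** $\{0,1\}^m$, with addition modulo 2 and degree $\Delta=m$. We write $|x-y|$ for the lattice distance, which ignores walls, and $A$ for the lattice adjacency operator.

Each edge is open independently with probability $p$, so the mean degree is $c=p\Delta$. For $c>1$, let $\theta(c)$ be the positive solution of $\theta=1-e^{-c\theta}$. It is the limiting probability that the start lies in a large open cluster.

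The agent knows $p$, the start $s_0$ and the target set $T$. In each episode it chooses a state and learns which incident edges are open. A state is *achieved* once revealed open edges connect it to $s_0$. The agent succeeds when a state of $T$ is achieved. We count episodes and do not restrict computation or episode length.

### 3.1 Selecting and Generating Goals

A **selecting** agent must choose an achieved state. A **generating** agent may choose any state, as if it could reset a simulator there.

Following [1], a goal may constrain only part of the state and may allow some error. For a state $g^\star$, a set $I$ of coordinates and an integer $r\ge0$, define
$$h(x)=|(x-g^\star)_I|,\qquad T(I,r)=\{x:h(x)\le r\}.$$
Taking all coordinates and $r=0$ gives the exact target $\{g^\star\}$.

## 4 RELAY

For a finite set $T$, let $\lambda(T)$ be the largest adjacency eigenvalue of the lattice subgraph induced by $T$. Informally, $p\lambda(T)$ is the rate at which open paths multiply inside $T$. If this rate exceeds one, a single achieved state can produce many others. A few of those will have an open passage in any prescribed direction.

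RELAY uses translated copies of the target as its curriculum.

> **RELAY (outline; details in Appendix A.2)**
>
> 1. Translate the target so that it contains an achieved state.
> 2. Explore inside this copy until polynomially many states are achieved.
> 3. From those states, look for a short passage into a fresh copy further along the route to $T$.
> 4. Repeat steps 2 and 3 until the copy is the target itself.

**Theorem 4.1.** *Fix $c>1$ and $\eta>0$, and let $m\to\infty$ on the grid or the cube. Let $T$ be any finite set with*
$$p\lambda(T)\ge1+\eta$$
*whose states all lie within distance $D$ of $s_0$, where $1\le D\le e^{\sqrt m}$. Then a selecting agent reaches $T$ within $Dm^{50}$ episodes with probability at least $\theta(c)-o(1)$.*

The target need not be convex or symmetric. We have not optimized the exponent 50.

## 5 Results

**Insight 1: Direction suffices for constant precision per coordinate.** A grid box of side $W$ has mean degree $\Delta(1-1/W)$, which is a lower bound on its spectral radius. Theorem 4.1 therefore applies for any fixed $W>c/(c-1)$. For every fixed $c>1$, a Euclidean ball of radius $W\sqrt m$ can thus be reached at a cost linear in its distance and polynomial in $m$.

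**Insight 2: Precision has a sharp threshold.** Let $|I|=\beta m$ and $r=\tau\beta\Delta$, ignoring rounding, and define
$$\Lambda(\beta,\tau)=1-\beta+2\beta\sqrt{\tau(1-\tau)}.$$

**Theorem 5.1.** *Fix $c>1$, $\beta\in(0,1]$, $\tau\in[0,1/2)$ and $\zeta>0$. Suppose the distance $D$ from $s_0$ to $T(I,r)$ satisfies $\zeta m\le D\le e^{\sqrt m}/2$. As $m\to\infty$:*

*(a) If $c\Lambda(\beta,\tau)<1$, every selecting agent succeeds within $N$ episodes with probability at most $Ne^{-\Omega(m)}$.*

*(b) If $c\Lambda(\beta,\tau)>1$, and either the lattice is the cube or $\tau=0$, some selecting agent succeeds within $O(Dm^{50})$ episodes with probability at least $\theta(c)-o(1)$.*

Take the cube with $c=2$. Matching 93% of the target's coordinates has polynomial cost, while matching 94% has exponential cost. In both cases an open path exists with probability bounded away from zero.

Direction is essential for (b). If $g^\star$ is uniform on the cube and hidden from the agent, the success probability is at most $(Nm+1)|T|2^{-m}=Ne^{-\Omega(m)}$.

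**Insight 3: Generating goals does not remove the barrier.** A generating agent can search from both ends, or build fragments anywhere and join them later. The next bound allows all of these strategies.

**Theorem 5.2.** *On the grid or the cube, let $c\ge1$ and $k=\lfloor10^{-9}\Delta/c^2\rfloor$. Suppose that*
$$m-|I|\le10^{-5}\Delta/c,\qquad r\le k,\qquad h(s_0)\ge2k.$$
*Then every generating agent reaches $T(I,r)$ within $N$ episodes with probability at most*
$$(3N\Delta)^2\,(1000c)^{-k}.$$

On the cube, selection becomes efficient with order $m/c$ free coordinates or a tolerance of order $m/c^2$. For fixed $c$, generation can improve these scales by at most absolute constant factors.

**Insight 4: The last mile has the same exponential order with and without resets.**

**Theorem 5.3.** *There are absolute constants $c_0,C_0>0$ such that the following holds for large $m$ on either lattice. Let $c_0\le c\le\sqrt{m/\log m}$, and let $T=\{g^\star\}$ be at distance $D$ from $s_0$, with $m/c^2\le D\le e^{\sqrt m}$.*

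*(a) Some selecting agent succeeds with probability at least $0.9$ within $D\exp(C_0\,m\log c/c^2)$ episodes.*

*(b) Every generating agent succeeds with probability $o(1)$ within $\exp(C_0^{-1}m\log c/c^2)$ episodes.*

On the cube, $D\le m$ is absorbed into the exponent. Substituting $c=m^{1-\alpha}$ gives the rate in the abstract. For every fixed $c>1$, Theorem 5.2 and exhaustive search show that joining opposite corners costs $e^{\Theta(m)}$.

## 6 Conclusion

In the mazes studied here, knowing where a sufficiently wide target lies removes the dependence on volume without any value feedback. A narrow target adds a barrier that neither goal selection nor goal generation avoids.

Our walls are independent, whereas the mazes of [1] are unions of random paths. Our direction comes from known coordinates, so the results do not analyze DISCOVER's learned critic. The spectral condition is not necessary for arbitrary sets: a sphere around the start contains no edges and is easy to hit. Three questions remain open: the exact threshold for generation, the threshold on the grid with positive tolerance, and the cost when $c$ is near $\sqrt m$.

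# Appendices

## A Proofs

### A.1 Notation and Preliminaries

Paths are self-avoiding, while walks need not be. A *geodesic* is a shortest lattice path. A path is *straight* if it changes no coordinate twice, so straight paths are geodesics.

The *weight* of a family of paths is $\sum_\gamma p^{|\gamma|}$. Given an agent's history, the unrevealed edges remain independent. The weight therefore bounds the conditional probability that some wholly unrevealed path in the family is open.

**Proposition A.1 ([4–6]).** *Let $m\to\infty$ and $p\Delta\to c>1$. On the cube, with probability tending to one, the largest cluster has $(\theta(c)+o(1))2^m$ states and all others have $o(2^m)$. On the grid, the probability that a given state has an infinite cluster tends to $\theta(c)$.*

**Lemma A.2 (Rearrangements).** *Let $\gamma$ be straight, of length $n\le1/(2p)$. Summing over the geodesics $\gamma'$ with the same endpoints,*
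$$\sum_{\gamma'}p^{|\gamma'\setminus\gamma|}\le e^{2p},$$
*where $|\gamma'\setminus\gamma|$ counts the edges of $\gamma'$ outside $\gamma$.*

*Proof.* Cut $\gamma'$ at the vertices it shares with $\gamma$. A detour of length $i\ge2$ permutes the corresponding $i$ steps of $\gamma$, so it has at most $i!\le2n^{i-2}$ forms. At most one detour starts at each position. The sum is therefore at most
$$\Big(1+\sum_{i=2}^ni!\,p^i\Big)^n\le(1+4p^2)^n\le e^{2p}.\qquad\blacksquare$$

### A.2 Proof of Theorem 4.1

We first turn a large eigenvalue into a set from which growth can always restart.

**Lemma A.3 (Core).** *Let $S$ be finite with $\lambda=\lambda(S)>0$, let $\ell\ge2$ be even, and put $w=2\ell\log_2\Delta+3$. There is a nonempty $U\subseteq S$ such that each $x\in U$ starts at least $\lambda^\ell/(8w)$ walks of length $\ell$ that stay in $S$ and end in $U$.*

*Proof.* Pass to a connected component with the same eigenvalue, and let $f>0$ be its Perron vector. Neighbors in this component satisfy $f(y)\le\lambda f(x)\le\Delta f(x)$. Let $K$ be the $\ell$-th power of its adjacency matrix. It is entrywise nonnegative and positive semidefinite.

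Let $f_j$ be the restriction of $f$ to $S_j=\{2^j\le f<2^{j+1}\}$. For each $i$, at most $w$ indices $j$ have $\langle f_i,Kf_j\rangle\ne0$. Since $2\langle f_i,Kf_j\rangle\le\langle f_i,Kf_i\rangle+\langle f_j,Kf_j\rangle$,
$$\lambda^\ell\sum_j\|f_j\|^2=\langle f,Kf\rangle\le w\sum_j\langle f_j,Kf_j\rangle.$$
As $f$ varies by at most a factor two on each $S_j$, some nonempty $U=S_j$ satisfies
$$\langle\mathbf 1_U,K\mathbf 1_U\rangle\ge d|U|,\qquad d=\lambda^\ell/(4w).$$
Take a minimal nonempty $U$ with this property. If a row sum within $U$ were below $d/2$, deleting that state would reduce the left side by less than $d$. The remaining set would be nonempty and still have the property, a contradiction. $\blacksquare$

**Lemma A.4 (Growth).** *Fix $c>1$ and $\eta>0$. Let edges be open with probability $p_1\le c/\Delta$, and let $S$ be finite with $p_1\lambda(S)\ge1+\eta/2$. For large $m$ there is a nonempty $U\subseteq S$ with the following property. From any $x\in U$, a selecting agent that consults only edges inside $S$ achieves $m^{23}$ states of $U$ within $m^{24}$ episodes, with probability at least $\pi=(\log m)^{-O(1)}$.*

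*Proof.* Choose an even $\ell=O(\log\log m)$ with $(1+\eta/2)^\ell\ge32w$, and take $U$ from Lemma A.3. Every state of $U$ starts at least $4p_1^{-\ell}$ of the walks in that lemma, which we call *blocks*. Put $b=\lceil\log_2(4m^{23})\rceil$ and $n=b\ell$. Both $n$ and $c^\ell$ are polylogarithmic in $m$.

We build a family $\Gamma$ of straight paths from $x$, each made of $b$ blocks. Given a straight prefix, at most $2\ell n\Delta^{\ell-1}\le p_1^{-\ell}$ extensions by $\ell$ steps repeat a coordinate. We may therefore keep exactly $\lceil2p_1^{-\ell}\rceil$ straight block extensions of each prefix. Their total weight $g$ lies in $[2,2+p_1]$, so
$$4m^{23}\le g^b\le16m^{23}.$$

Let $Z$ count the open paths of $\Gamma$. Then $\mathbb EZ=g^b$. Two paths of $\Gamma$ can share a vertex only at the same position. Fix $\gamma\in\Gamma$, and classify $\gamma'\in\Gamma$ by the last position $j$ at which they meet. By Lemma A.2, the possible prefixes of $\gamma'$ contribute at most 2. The completions of any one prefix have weight at most $c^\ell g^{\lfloor(n-j)/\ell\rfloor}$. Hence
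$$\mathbb EZ^2\le g^b\sum_{j=0}^n2c^\ell g^{\lfloor(n-j)/\ell\rfloor}\le4\ell c^\ell g^{2b}.$$

Let $Z_y$ count the open paths of $\Gamma$ ending at $y$. Lemma A.2 gives $\mathbb EZ_y^2\le2\mathbb EZ_y$, so $\Pr(Z_y>0)\ge\mathbb EZ_y/2$. The number $Y$ of distinct endpoints of open paths thus satisfies $\mathbb EY\ge g^b/2$ and $Y\le Z$. By the Paley–Zygmund inequality,
$$\Pr(Y\ge m^{23})\ge\frac1{64\ell c^\ell}.$$

The agent finds these endpoints by selecting the end of every open prefix. The expected number of open prefixes is at most $(n+1)c^\ell g^b$. By Markov's inequality, this number exceeds $m^{24}$ with probability at most $(\log m)^{O(1)}/m$. Subtracting that probability proves the lemma. $\blacksquare$

*Proof of Theorem 4.1.*

**Trimming the target.** Fix a set $J$ of $\lceil m^{0.9}\rceil$ coordinates. The edges in these directions have operator norm at most $2|J|$. Some slice of $T$ on which the $J$-coordinates are constant therefore has spectral radius at least $\lambda(T)-2|J|$.

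On the grid, also cut this slice along a randomly shifted partition into boxes of side $m$. Each edge is cut with probability $1/m$, so testing against the Perron vector shows that some piece retains a fraction $1-1/m$ of the spectral radius.

On either lattice we obtain $S\subseteq T$ that is constant on $J$, has diameter at most $m^2$, and satisfies $\lambda(S)\ge\lambda(T)-o(m)$. Translates of $S$ with different $J$-coordinates are disjoint.

**Two layers.** Write the maze as a union of independent layers with probabilities $p_2=m^{-2}$ and $p_1\ge p-m^{-2}$. The agent can simulate them by sampling the two layer variables of an edge conditionally on its observed state. It consults a variable only when the procedure below requires it. For large $m$ we have $p_1\lambda(S)\ge1+\eta/2$. Let $U$ be the set given by Lemma A.4.

A *transfer* by a vector $v$ with $|v|\le9$ starts from a set $Y$ of $m^{23}$ achieved states. Fix a geodesic from $0$ to $v$. Test $m^{19}$ of its translates that start in $Y$, using layer 2, and choose each to avoid all edges previously tested in that layer. We verify below that such choices exist. Each translate is open with probability at least $m^{-18}$. Except with probability $e^{-m}$, the transfer achieves a state of $Y+v$.

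A *tag* is a sum of four distinct unit vectors in $J$. There are $\Omega(m^{3.6})$ tags.

**Starting.** Explore from $s_0$ in layer 1, without changing the $J$-coordinates, until $m^{23}$ states are achieved. By Proposition A.1 in dimension $m-|J|$, this succeeds with probability at least $\theta(c)-o(1)$.

In stage 1, attempt transfers from these states by $m$ distinct tags. Fix $x\in U$. At each resulting state $y$, apply Lemma A.4 in layer 1 to the copy $S+y-x$. These copies are disjoint from each other and from the initial exploration. Let $S+z_1$ be a copy in which growth succeeds. Then $|z_1|\le D+m^{23}+4$.

**Relaying.** Fix a geodesic $z_1,z_2,\ldots,z_L=0$. For each stage $i\ge2$, choose $m$ tags $t$ so that the copies $S+z_i+t$ are disjoint from each other, from all earlier copies and from the initial exploration. This can be done greedily. Apart from stage 1, copies more than $m^2+8$ stages apart are automatically disjoint. Only $O(m^3)$ values of the $J$-coordinates must therefore be avoided.

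From the $m^{23}$ states of a successful copy in stage $i-1$, attempt a transfer into each copy of stage $i$. The displacement has length at most 9 and maps one translate of $U$ onto the other. Apply Lemma A.4 in each new copy. After stage $L$, a final transfer removes the tag and lands in $U\subseteq T$.

We now verify the choices within transfers. Transfers out of stage $i\ge1$ stay within distance 13 of $S+z_i$. Including those from the initial exploration, only $O(m^2\cdot m\cdot m^{19})$ previously tested paths can meet the current transfer. Each rules out a bounded number of starting states, and $m^{23}$ are available.

**Accounting.** Each application of Lemma A.4 uses layer-1 variables that have not been consulted before. A stage therefore fails with probability at most
$$me^{-m}+(1-\pi)^m\le e^{-m^{2/3}}.$$
There are at most $D+m^{23}+6$ stages, so the total failure probability after the start is $o(1)$. Each stage uses at most $m(9m^{19}+m^{24})$ episodes. The total is at most $Dm^{50}$ for large $m$. $\blacksquare$

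### A.3 Proof of Theorem 5.1

**(a)** Choose a fixed $\tau'\in(\tau,1/2)$ close enough to $\tau$ that
$$\rho:=c\Lambda(\beta,\tau')<1,\qquad r':=\lfloor\tau'\beta\Delta\rfloor\le h(s_0).$$
Put $a=\sqrt{\tau'/(1-\tau')}<1$ and $\psi=a^h$. At a state $x$, exactly $(1-\beta)\Delta$ moves preserve $h$, at most $h(x)$ decrease it, and the rest increase it. On $\{h\le r'\}$ we therefore have
$$pA\psi\le c\Big[1-\beta+\beta\big(\tau'/a+(1-\tau')a\big)\Big]\psi=\rho\psi.$$
Since $\mathbf 1_T\le a^{-r}\psi$, the paths from a given state with $h=r'$ to $T$ inside $\{h\le r'\}$ have weight at most $a^{r'-r}/(1-\rho)$.

Give each achieved state as its parent the state whose selection first achieved it. If the agent succeeds, consider the resulting path from $s_0$ to $T$, and let $u$ be its last state with $h(u)=r'$. The rest of the path lies in $\{h\le r'\}$, and all its edges were unrevealed just before $u$ was first selected. A union bound over the episodes bounds the success probability by
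$$Na^{r'-r}/(1-\rho)=Ne^{-\Omega(m)}.$$

**(b)** On the cube, let $\mu$ be the product distribution under which each coordinate in $I$ disagrees with $g^\star$ with probability $\tau''$ and the other coordinates are uniform. Take $\tau''$ slightly below $\tau$, or $\tau''=0$ if $\tau=0$, so that $c\Lambda(\beta,\tau'')>1$.

The unit vector $f=\sqrt\mu$ has $\langle f,Af\rangle=m\Lambda(\beta,\tau'')$. Since $\mu(T)\to1$ and $\|A\|=m$, restricting $f$ to $T$ changes this quantity by $o(m)$. Theorem 4.1 applies, and every state is within distance $m\le D/\zeta$ of $s_0$.

On the grid with $\tau=0$, the target contains a box of side $W$ in its free coordinates, within distance $D+Wm$ of $s_0$. This box has spectral radius at least $(1-\beta)\Delta(1-1/W)$. Apply Theorem 4.1 with a sufficiently large constant $W$. $\blacksquare$

### A.4 Proof of Theorem 5.2

A generating agent may reveal the edges of its eventual path in any order. We show that every order leaves, at some moment, an unrevealed segment belonging to a family of small weight.

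The claim is trivial for $k=0$, so assume $k\ge1$. Put
$$q=1000p,\qquad\kappa=e\Delta q^2.$$
Then $\Delta q^2k\le10^{-3}$ and $8\kappa k\le1$. Let $M(v)$ be the number of geodesics from $0$ to $v$, and define
$$F(v)=\frac{M(v)\,q^{|v|}e^{\kappa|v|^2}}{(|v|+1)^2},\qquad F_k=F\cdot\mathbf 1\{|v|\le k\}.$$

**Lemma A.5 (Convolution).** $F_k*F_k\le14F$.

*Proof.* Let $|v|=n$. Consider two geodesics of lengths $n_1,n_2\le k$ whose displacements sum to $v$. Then $n_1=i+j$ and $n_2=n-i+j$ for some $0\le i\le n$ and $j\ge0$.

Deleting $j$ pairs of cancelling steps, one step from each geodesic, leaves a geodesic to $v$. The original pair is determined by this geodesic, the deleted positions, their matching and their directions. The number of pairs is therefore at most
$$M(v)\binom{n_1}j\binom{n_2}jj!\,\Delta^j\le M(v)\frac{(n_1n_2\Delta)^j}{j!}.$$
Moreover,
$$n_1^2+n_2^2-n^2=2j(n_1+n_2+n)-2n_1n_2\le8jk-2n_1n_2.$$
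With $x=2\kappa n_1n_2$, the contribution of $(i,j)$ to $(F_k*F_k)(v)/F(v)$ is thus at most
$$2^{-j}\,\frac{x^je^{-x}}{j!}\cdot\frac{(n+1)^2}{(i+1)^2(n-i+1)^2}\le2^{-j}\Big(\frac1{i+1}+\frac1{n-i+1}\Big)^2.$$
Summing over $j$ and $i$ gives at most $8\sum_{s\ge1}s^{-2}<14$. $\blacksquare$

Define *narrow* paths recursively. A path with no edges is narrow. A longer path is narrow if its endpoints are at distance less than $k$ and deleting some edge leaves two narrow paths. Narrow paths can be much longer than $k$.

Let $G(v)$ be the weight of the narrow paths from $0$ to $v$. We identify translation-invariant operators with their convolution kernels.

**Lemma A.6.** $G\le F$ *and* $G*pA*G\le F$.

*Proof.* Let $G_n$ count only paths of length at most $n$, and suppose $G_n\le F$. We have $pA\le(4p/q)F_k$, and $G_n*pA$ is supported on $\{|v|\le k\}$. Two applications of Lemma A.5 give
$$G_n*pA*G_n\le14^2(4p/q)F\le F.$$
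For $v\ne0$, the left side bounds $G_{n+1}(v)$. Paths are self-avoiding, so $G_{n+1}(0)=1=F(0)$. Induction from $G_0$ and monotone convergence prove both claims. $\blacksquare$

Since $M(v)\le|v|!$, and $e^{\kappa|v|}\le2$ for $|v|\le2k$, we obtain
$$(G*pA*G)(v)\le(4kq)^k\le(1000c)^{-k}\quad\text{if }|v|\ge k,\tag{1}$$
where the left side vanishes for $|v|\ge2k$. We also obtain the entrywise bound
$$G\le\sum_{j<k}(2qA)^j.\tag{2}$$

*Proof of Theorem 5.2.* Reveal the edges of each episode one at a time, for a total of at most $P=N\Delta$ probes. Call a state *known* if it is $s_0$ or an endpoint of a probed edge. There are at most $2P+1$ known states.

Suppose the agent succeeds, and fix a revealed open path from $s_0$ to $T$. Delete its earliest revealed edge, and recurse on the two remaining subpaths. Call all subpaths in this recursion *gaps*. Every edge of a gap is revealed after the deleted edges that bound the gap.

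The whole path is a *terminal* gap, and so is the target-side child of each terminal gap. All other gaps are *inner*. Each endpoint of an inner gap is $s_0$ or belongs to a bounding edge.

**Case 1: some inner gap has endpoints at distance at least $k$.** Choose a minimal such gap. Its two children are narrow. Just after its last bounding edge is probed, both endpoints are known and all of its own edges are unrevealed. One endpoint belongs to the edge just probed.

Take a union bound over this probe and the two endpoints. By (1), Case 1 has probability at most
$$2P(2P+1)(1000c)^{-k}.$$

**Case 2: every inner gap has endpoints at distance less than $k$.** Then every inner gap is narrow. Let $u_0=s_0,u_1,\ldots,u_n\in T$ be the starting states of the successive terminal gaps. The segment from $u_j$ to $u_{j+1}$ is a narrow path followed by one edge, so $|u_{j+1}-u_j|\le k$.

Let $i$ be the last index with $h(u_i)\ge2k$. Then $i<n$, and $h(u_j)<3k$ for all $j\ge i$. At some moment, $u_i$ is known and the whole remaining path is unrevealed.

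Put $a=1/(10q\Delta)=1/(10^4c)$ and $\psi=a^h$. On $\{h\le4k\}$,
$$\frac{2qA\psi}{\psi}\le2q\Big(2(m-|I|)+\frac{4k}a+\Delta a\Big)\le0.04+0.08+0.2<\frac12.$$
Walks of length at most $k$ from $\{h<3k\}$ remain in this region. By (2), it follows that $G(pA)\psi\le\psi/2$ on $\{h<3k\}$. Since $\mathbf 1_T\le a^{-k}\psi$, the possible remaining paths from $u_i$ have weight at most
$$\sum_{j\ge1}2^{-j}a^{-k}\psi(u_i)\le a^k.$$
A union bound over the endpoints of the probes and $s_0$ shows that Case 2 has probability at most $(2P+1)a^k$.

The two cases together have probability at most $(2P+1)^2(1000c)^{-k}$. $\blacksquare$

### A.5 Proof of Theorem 5.3

Part (b) follows from Theorem 5.2. In the stated range, the parameter $k$ of that theorem has order $m/c^2$, and $k\log c/\log m\to\infty$.

For part (a), we show that an open path exists in a corridor of radius $O(m/c^2)$. In this subsection, put
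$$n=\lfloor m/3\rfloor,\qquad k=\lceil C_1/(np^2)\rceil,$$
where $C_1$ is a large constant and $c_0$ is large relative to $C_1$. Then $k\ge C_1\log m$, $k\le n/4$ and $kp\le1/2$.

Fix a set $B$ of $n$ coordinates. For a state $u$, let $Y_u$ be the family of $k$-subsets $E\subseteq B$ for which an open geodesic joins $u$ to $u+\mathbf 1_E$. States that differ outside $B$ have independent, identically distributed families. Call two families *compatible* if they have at least $m^4$ members in common.

**Lemma A.7.** *For suitable $C_1,c_0$ and large $m$, two independent families $Y,Y'$ are compatible with probability at least $1-\delta$, where $\delta=1/300$.*

*Proof.* Let $w=k!\,p^k$ be the expected number of open geodesics to a given $E$. Lemma A.2 and the second moment inequality give $\Pr(E\in Y)\ge e^{-2p}w$. For $Z=|Y\cap Y'|$, it follows that
$$\mathbb EZ\ge e^{-4p}\binom nkw^2\ge e^{-4p}\Big(\frac{knp^2}{2e}\Big)^k\ge2m^4.$$

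Write $(x)_i$ for the falling factorial, and let $|E\cap E'|=j$. Classify pairs of geodesics to $E$ and $E'$ by the last position $i$ at which they meet. The first geodesic must take its first $i$ steps in $E\cap E'$, which a fraction $(j)_i/(k)_i$ of them do. For the second, the prefixes contribute at most $e^{2p}$ by Lemma A.2, and the suffixes at most $(k-i)!\,p^{k-i}$. Hence
$$\Pr(E,E'\in Y)\le e^{2p}w^2\sum_{i=0}^ka_i(j),\qquad a_i(j)=\frac{(j)_i}{(k)_i^2\,p^i}.$$

Now let $E,E'$ be independent and uniform. We use
$$\mathbb E(j)_t=\frac{(k)_t^2}{(n)_t}\le\Big(\frac{2k^2}n\Big)^t\quad(t\le2k),\qquad(j)_i^2=\sum_{s=0}^i\binom is^2s!\,(j)_{2i-s}.$$
Together with $(k)_i\ge(k/e)^i$ and $\binom iss!\le k^s$, these give
$$\mathbb E\,a_i(j)^2\le\frac{e^{4i}}{k^{4i}p^{2i}}\Big(\frac{2k^2}n\Big)^i\Big(k+\frac{2k^2}n\Big)^i=\xi^{2i},\qquad\xi^2:=e^4\Big(\frac2{knp^2}+\frac4{n^2p^2}\Big).$$
By Minkowski's inequality, $\mathbb EZ^2/(\mathbb EZ)^2\le e^{12p}(1-\xi)^{-2}$. We can make $\xi$ arbitrarily small through $C_1$ and $c_0$, and $p\to0$. Chebyshev's inequality completes the proof. $\blacksquare$

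*Proof of Theorem 5.3(a).* Split the coordinates into three groups of size at least $n$. Follow a geodesic from $s_0$ to $g^\star$ in three legs, correcting one group in each leg. Consider a nonempty leg $u_0,\ldots,u_L$. Take $B$ inside one of the other groups, and let $J$ be the remaining group.

Call a family *good* if it is compatible with an independent copy with probability at least $3/4$. By Lemma A.7 and Markov's inequality, a family is good with probability at least $1-4\delta$. Condition on $Y_{u_0}$ and $Y_{u_L}$, and suppose both are good.

Starting from $v_{-1}=u_0$, choose successively $v_i\in\{u_i+e_j:j\in J\}$ for $0\le i\le L$. We require $Y_{v_i}$ to be good and compatible with both $Y_{v_{i-1}}$ and $Y_{u_L}$. The candidates have fresh independent families, and each qualifies with probability at least $1/2-4\delta\ge1/4$. A choice is therefore impossible with probability at most $(3/4)^n$.

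Consecutive states in $u_0,v_0,\ldots,v_L,u_L$ are within distance 3. Translate a geodesic between two such states by $\mathbf 1_E$, for $m^4$ sets $E$ common to their families. The translates are disjoint. They use no edge in a direction of $B$, so they are independent of all families. None is open with probability at most $(1-p^3)^{m^4}\le e^{-m}$. An open translate connects the two states.

Over the three legs, the failure probability is at most
$$24\delta+(D+6)\big((3/4)^n+e^{-m}\big)<0.1.$$
Otherwise an open path from $s_0$ to $g^\star$ stays within distance $k+2$ of the chosen geodesic. Breadth-first search inside this corridor is a selecting agent, and its number of episodes is at most
$$(D+1)\,2^{k+2}\binom{m+k+2}{k+2}=D\exp\big(O(m\log c/c^2)\big).\qquad\blacksquare$$
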